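# Langevin dynamics with an arbitrary kinetic energy: dimension-free convergence and the price of freezing particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convergence of Langevin dynamics is controlled by the spread of the momentum distribution, whatever the shape of the kinetic energy. The kinetic energy may be non-convex, arbitrarily stiff, or constant on open sets, in which case the dynamics is not hypoelliptic. We prove three dimension-free estimates in which none of its derivatives appears. The first is an $L^2$ convergence rate, which extends the optimal rate known for Gaussian momenta and is sharp, for each kinetic energy, in the worst case over potentials without negative curvature. The second is a decay of the relative entropy, which gives equilibration from a cold start within a factor polylogarithmic in the number of particles. The third is a two-sided bound on the asymptotic variance. For adaptively restrained dynamics, the fraction of moving particles can be reduced to any $\theta>0$ while the variance grows only by a factor $\mathrm O(\log(1/\theta))$. The speed-up introduced by Redon, Stoltz and Trstanova is therefore unbounded. We also show that it becomes bounded when the time step is tied to the stiffness of the kinetic energy.

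## 1 Introduction

Equilibrium properties of a molecular system are averages with respect to a Boltzmann–Gibbs measure $\nu(dq)\propto \mathrm e^{-V(q)}dq$ in high dimension. They are commonly estimated by time averages $\widehat A_t=t^{-1}\int_0^tA(q_s)\,ds$ along the Langevin dynamics

$$
dq_t=\nabla U(p_t)\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\sqrt{2\gamma}\,dW_t. \tag{1}
$$

Here $\gamma>0$ is the friction and $W_t$ a standard Brownian motion. The inverse temperature is absorbed into $U$, $V$ and the unit of time. The physical kinetic energy is $U_{\rm std}(p)=|p|^2/2$, but the positions sample $\nu$ for any choice of $U$, so $U$ can be chosen for efficiency.

The adaptively restrained (AR) dynamics of Artemova and Redon [2] uses a kinetic energy which vanishes for small momenta. Slow particles then stand still, and the forces between them need not be recomputed. This saves a factor $S_{\rm algo}$ per step, but it may increase the asymptotic variance $\sigma^2$ of $\widehat A_t$. Redon, Stoltz and Trstanova [16] therefore measured the net gain by

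$$
S_{\rm actual}=S_{\rm algo}\,\frac{\sigma^2_{\rm std}}{\sigma^2_{U}}, \tag{2}
$$

and asked how $\sigma_U^2$ depends on the kinetic energy. They proved ergodicity despite the lack of hypoellipticity, and expanded the variance to first order when the restraining thresholds are small. The regime where most particles are frozen was explored numerically [16, 18].

Stoltz and Trstanova [17] then proved exponential convergence in $L^2$ for general kinetic energies. They noted after their Theorem 2.3 that they could not extract a meaningful dependence of the rate on $U$, and stressed how useful such a result would be. Constructive estimates were obtained later by Schur complements [4] and by space-time Poincaré inequalities [6]. Their constants involve moments of derivatives of $U$, and these moments diverge as the frozen region gets a sharp edge.

Much more is known for Gaussian momenta. Cao, Lu and Wang [7] found the optimal dimension-free $L^2$ rate, and Fan, Li and Lu [10] recovered it with the modified norms of [8]. Entropy decay goes back to Villani [19], and sharp rates for convex potentials are due to Lu [14] and Li and Lu [13].

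We show here that the kinetic energy can be summarized by a single number, which acts as a mass. Depending on the question, this number is the Poincaré constant $P_U$, a logarithmic Sobolev constant, or the variance $m_U$ of the measure $\mathrm e^{-U}dp$. Let $P_V$ be the Poincaré constant of $\nu$, and suppose that $\nabla^2V\geq-K_V$.

1. The dynamics relaxes in $L^2$ on the time scale $2\gamma P_V+3P_U(1+K_VP_V)/\gamma$ (Theorem 4). This answers the question of [17]. Up to a universal factor, it is the rate of [7] with the mass replaced by $P_U$.
2. The relative entropy decays on the analogous time scale, up to logarithmic factors (Theorem 7). This covers every separable kinetic energy with a one-particle logarithmic Sobolev inequality, when the interactions are bounded per particle.
3. The asymptotic variance lies between $\gamma\sigma^2_{\rm ovd}$ and $\gamma\sigma^2_{\rm ovd}\,[1+m_U(K_V+\omega_A)/\gamma^2]$ (Theorem 9). Here $\sigma^2_{\rm ovd}$ is the variance for overdamped dynamics, and $\omega_A$ does not depend on $U$.
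4. For AR dynamics, $\sigma_U^2/\sigma^2_{\rm std}$ is bounded independently of the lower threshold and of the interpolation between the thresholds. The speed-up (2) is unbounded (Corollary 10).

Two ideas are used. For items 1 and 3, we test the equation against functions linear in the momentum $p$, rather than in the velocity $\nabla U(p)$. We keep all error terms in divergence form, and derivatives of $U$ then never appear. The surrounding modified norm is in the spirit of [8, 10]. Test functions dual to the velocity were used in [1], and the variance bounds are related to the variational formulas presented in [12].

For item 2, no smoothing argument is available, since the transition kernel of AR dynamics has a singular part. We follow instead the entropy of $q+\lambda p$ over a whole range of $\lambda$. The single combination $q+p/\gamma$ is classical (see for instance [9]). To our knowledge, using the whole family to recover the entropy scale by scale is new.

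Section 2 describes the dynamics. Convergence of the law is discussed in Section 3, and the statistical error in Section 4. All proofs are in Section 5.

## 2 Modified Langevin dynamics

Positions belong to $\mathcal D$, which is either $\mathbb R^d$ or a flat $d$-dimensional torus, and momenta belong to $\mathbb R^d$. We consider the probability measures

$$
\nu(dq)\propto\mathrm e^{-V(q)}dq,\qquad \kappa(dp)\propto\mathrm e^{-U(p)}dp,\qquad \mu=\nu\otimes\kappa .
$$

The scalar product and norm of $L^2(\mu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, with the Hilbert–Schmidt norm for matrix-valued functions. The subspace of functions with mean zero is $L^2_0(\mu)$. The generator of (1) is

$$
\mathcal L=\nabla U\cdot\nabla_q-\nabla V\cdot\nabla_p+\gamma\left(\Delta_p-\nabla U\cdot\nabla_p\right).
$$

The generator of the overdamped dynamics is $\mathcal L_0=\Delta_q-\nabla V\cdot\nabla_q$.

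The Poincaré constant of a probability measure $\eta$ is the smallest $P$ such that $\mathrm{Var}_\eta(g)\leq P\int|\nabla g|^2d\eta$ for all $g$. We say that $\eta$ satisfies $\mathrm{LSI}(C)$ if $\mathrm{Ent}_\eta(g^2)\leq2C\int|\nabla g|^2d\eta$ for all $g$. The following assumption is in force throughout.

**Assumption 1.** The functions $U,V$ are smooth, with $\nabla U\in L^2(\kappa)$ and $\nabla V\in L^2(\nu)$. The Poincaré constants $P_U$ of $\kappa$ and $P_V$ of $\nu$ are finite. Finally, $\nabla^2V\geq-K_V$ for some $K_V\geq0$.

The integrability of the gradients only serves to define the semigroup (Lemma 12) and enters no estimate. Translating $U$ does not change the dynamics of the positions, so we assume that $\int p\,d\kappa=0$.

Let $\Sigma_U$ be the covariance matrix of $\kappa$, and $m_U$ its largest eigenvalue. Then $m_U\leq P_U$, and both equal $m$ when $U(p)=|p|^2/(2m)$. If $U$ is a sum of one-particle energies, both constants are the maxima of their one-particle values.

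### 2.1 AR-Langevin dynamics

Consider $N$ particles of unit mass in dimension $D$, so that $d=ND$. We write $c_D,C_D$ for positive constants depending only on $D$.

**Definition 2.** An AR kinetic energy with thresholds $0\leq K_{\min}<K_{\max}$ is a function $U(p)=\sum_{i=1}^Nu(p_i)$, where $u$ is smooth, radial, nondecreasing in $|p_i|$, and satisfies $0\leq u(p_i)\leq|p_i|^2/2$ together with

$$
u(p_i)=0\ \text{ if }\ \frac{|p_i|^2}2\leq K_{\min},\qquad u(p_i)=\frac{|p_i|^2}2\ \text{ if }\ \frac{|p_i|^2}2\geq K_{\max}.
$$

This includes the energies of [16] with any monotone interpolation function. The mean fraction of unrestrained particles is

$$
\theta=\kappa\left(|p_1|^2/2>K_{\min}\right).
$$

The derivatives of $u$ blow up as $K_{\min}\to K_{\max}$, but the constants we need remain bounded.

**Lemma 3.** Every AR kinetic energy satisfies $m_U\leq2(1+K_{\max})$. Moreover, the probability measure proportional to $\mathrm e^{-u}$ satisfies $\mathrm{LSI}(c)$ with $c=C_D(1+K_{\max})^{2+D/2}$. In particular, $P_U\leq c$.

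## 3 Ergodicity of the modified Langevin dynamics

### 3.1 Convergence in $L^2$

**Theorem 4 (Exponential convergence).** For any $\gamma>0$, $f\in L_0^2(\mu)$ and $t\geq0$,

$$
\left\|\mathrm e^{t\mathcal L}f\right\|^2\leq\mathrm e^{1-t/\tau}\|f\|^2,\qquad \tau=2\gamma P_V+\frac{3P_U}{\gamma}\left(1+K_VP_V\right). \tag{3}
$$

By duality, the same bound holds for the $\chi^2$ divergence of the law from $\mu$. The best friction gives $\tau=2\sqrt{6P_UP_V(1+K_VP_V)}$. For convex potentials, every kinetic energy therefore achieves the ballistic scaling $\sqrt{P_V}$.

To discuss optimality, let $t_{\rm rel}$ be the first time at which the norm of $\mathrm e^{t\mathcal L}$ on $L^2_0(\mu)$ is at most $1/2$.

**Proposition 5.** It always holds that $\gamma P_V/2\leq t_{\rm rel}\leq3\tau$. Moreover, for every $U$, the bound $t_{\rm rel}\geq\tau/10$ holds in each of the following cases:

- $V$ is arbitrary and $\gamma^2P_V\geq P_U(1+K_VP_V)$;
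- $\gamma$ is arbitrary, $\mathcal D$ is a torus, and $V=0$ (with $K_V=0$).

Since the size of the torus is free, $\tau$ is, up to universal factors, the worst relaxation time among all potentials with $K_V=0$ and given $P_V$. This holds for each kinetic energy separately. Thus $P_U$ cannot be replaced in (3) by any quantity of smaller order.

### 3.2 Convergence in relative entropy

For a simulation started far from equilibrium, the $\chi^2$ divergence is typically exponential in $N$. Theorem 4 then guarantees equilibration only after a time of order $N\tau$. The relative entropy is typically of order $N$, and leads to much shorter times.

Under $\mu$, the law of $p$ given $q+\lambda p=x$ is

$$
\kappa_{\lambda,x}(dp)\propto\mathrm e^{-U(p)-V(x-\lambda p)}\,dp .
$$

Note that $\kappa_{0,x}=\kappa$.

**Assumption 6.** Each derivative of $U$ and $V$ of order at least two is bounded. There are constants $C_V,C_U>0$ and $L\geq1/C_V$ such that:

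- $\nu$ satisfies $\mathrm{LSI}(C_V)$, and $-L\leq\nabla^2V\leq L$;
- $\kappa_{\lambda,x}$ satisfies $\mathrm{LSI}(C_U)$ for all $x\in\mathcal D$ and $0\leq\lambda\leq(LC_U)^{-1/2}$.

The first sentence of this assumption is again only qualitative.

**Theorem 7 (Entropy decay).** Suppose that Assumption 6 holds, and set

$$
\tau_*=\gamma C_V+\frac{C_U}\gamma\left(1+LC_V\right).
$$

Let $f_t\mu$ be the law of (1) at time $t$, and $\mathcal H(t)=\int f_t\log f_t\,d\mu$. There is a universal constant $C$ such that, for all $t\geq0$,

$$
\mathcal H(t)\leq C\,E_0\exp\left[-\frac1{10}\left(\frac t{\tau_*}\right)^{1/3}\right],\qquad E_0=C_V\int\frac{|\nabla_qf_0|^2}{f_0}\,d\mu+\frac{L^2C_V\tau_*}{\gamma}\,\mathcal H(0). \tag{4}
$$

For particle systems, the condition on $\kappa_{\lambda,x}$ follows from a one-particle inequality.

**Proposition 8.** Suppose that each derivative of $U,V$ of order at least two is bounded, and that $\nu$ satisfies $\mathrm{LSI}(C_V)$. Let $U(p)=\sum_iu_i(p_i)$, where each probability measure proportional to $\mathrm e^{-u_i}$ satisfies $\mathrm{LSI}(c)$. Suppose that

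$$
M_1=\max_i\sup_q|\nabla_{q_i}V|,\qquad M_2=\max_i\sum_j\sup_q\left|\nabla_{q_i}\nabla_{q_j}V\right|_{\rm op}
$$

are finite. Then Assumption 6 holds with $C_U=28c$ and $L=\max(M_1^2,M_2,1/C_V)$.

By the Bakry–Émery criterion, Assumption 6 also holds without separability or bounded forces when $\nabla^2U\geq1/c$, with $C_U=2c$.

As an example, start on the torus with uniform positions and independent momenta of law $\kappa$. The integral in $E_0$ is at most $NM_1^2$, and $\mathcal H(0)\leq C_VNM_1^2/2$. For fixed values of the other constants, the entropy falls below $\varepsilon$ in time

$$
\mathrm O\left(\tau_*\log^3(N/\varepsilon)\right).
$$

By Lemma 3, this holds for AR dynamics uniformly in $K_{\min}$ and in the interpolation.

We do not know whether the exponent $1/3$ in (4) can be replaced by $1$. Note also that $\tau_*$ involves a two-sided bound on $\nabla^2V$, so Theorem 7 does not give the ballistic scaling for convex potentials.

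## 4 Analysis of the statistical error

### 4.1 Two-sided bounds on the asymptotic variance

Let $A\in L^2(\nu)$ be a nonzero function of the positions with mean zero. By Theorem 4, $\mathcal L$ is invertible on $L^2_0(\mu)$. A central limit theorem therefore holds for $\widehat A_t$ along the stationary process [5]. Its variance, and the overdamped one, are

$$
\sigma_U^2=2\langle A,-\mathcal L^{-1}A\rangle,\qquad \sigma^2_{\rm ovd}=2\langle A,\phi\rangle=2\|\nabla\phi\|^2,\qquad\text{where }\phi=-\mathcal L_0^{-1}A .
$$

We write $\sigma^2_{\rm std}$ for $\sigma_U^2$ when $U=U_{\rm std}$, and we set $\omega_A=2\|A\|^2/\sigma^2_{\rm ovd}$. For $A\in H^1(\nu)$, the identity $\|A\|^2=\langle\nabla A,\nabla\phi\rangle$ gives the static bound $\omega_A\leq\|\nabla A\|^2/\|A\|^2$.

**Theorem 9 (Asymptotic variance).** For every kinetic energy and every friction,

$$
\gamma\sigma^2_{\rm ovd}\;\leq\;\sigma_U^2\;\leq\;\gamma\sigma^2_{\rm ovd}+\frac2\gamma\int_{\mathcal D}\mathrm{Tr}\left(\nabla^2\phi\;\Sigma_U\,\nabla^2\phi\right)d\nu . \tag{5}
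$$

In particular,

$$
1\leq\frac{\sigma_U^2}{\gamma\sigma^2_{\rm ovd}}\leq1+\frac{m_U}{\gamma^2}\left(K_V+\omega_A\right). \tag{6}
$$

Even $P_U$ is absent from these bounds, so they are insensitive to barriers in momentum space. They also limit the benefit of a modified kinetic energy. At fixed friction, no choice of $U$ reduces $\sigma_{\rm std}^2$ by more than the factor $1+(K_V+\omega_A)/\gamma^2$. For Gaussian momenta, an analogue of the lower bound is known for effective diffusion coefficients [11].

Both inequalities in (5) can be equalities. On $\mathbb R^d$ with $A=\partial_{q_1}V$, the function $\phi$ is affine and the two bounds coincide for every $U$. For $V=q^2/2$, $U=p^2/2$ and $A=q^2-1$, the function $\gamma q^2/2+qp+(q^2+p^2)/(2\gamma)$ solves the Poisson equation. It gives $\sigma_U^2=2\gamma+2/\gamma$, which is the upper bound.

### 4.2 The speed-up of the AR-Langevin dynamics

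A pair force has to be updated only when at least one of the two particles moves. Under $\mu$, the momenta are independent of each other and of the positions. Counting pair-force updates at a common time step, and ignoring all other costs, therefore gives

$$
S_{\rm algo}=\frac1{1-(1-\theta)^2}\geq\frac1{2\theta}.
$$

**Corollary 10.** Set $r_A=(K_V+\omega_A)/\gamma^2$. For every AR kinetic energy and every $N$,

$$
\frac1{1+r_A}\leq\frac{\sigma_U^2}{\sigma^2_{\rm std}}\leq1+2(1+K_{\max})\,r_A . \tag{7}
$$

If $K_{\max}=k\geq1$ and $K_{\min}=k-\mathrm e^{-k}$, then $\theta\leq C_D\mathrm e^{-k}$ and

$$
S_{\rm actual}\geq\frac{c_D\,\mathrm e^{k}}{1+2(1+k)\,r_A}. \tag{8}
$$

The variance thus cancels at most a logarithmic part of the algorithmic gain. The next result shows that this loss does occur, and identifies what limits the method in practice.

**Proposition 11.** Consider an AR kinetic energy. Let $A$ be a smooth, bounded and Lipschitz function of the position of the first particle, nonzero and with mean zero.

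(a) If $\mathcal D$ is a torus and $V=0$, then

$$
\sigma_U^2\geq\frac{4(1-\theta)K_{\min}}{D(D+2)\,\gamma}\,\|A\|^2 .
$$

(b) For any $V$ and $\gamma$,

$$
\theta\;t_{\rm rel}\;\sup|\nabla^2u|_{\rm op}^{1/2}\geq\frac{\|A\|^2}{2\sqrt D\,\|A\|_{L^\infty}\|\nabla A\|_{L^\infty}} .
$$

Suppose that the time step $\Delta t$ is at most a fixed multiple of $\sup|\nabla^2u|_{\rm op}^{-1/2}$, as the linear stability of the Verlet scheme suggests. By (b), the number $\theta t_{\rm rel}/\Delta t$ of moves per particle and per relaxation time is then bounded below, independently of $u$ and $\gamma$. Realizing the gain (8) therefore requires an integrator which is not limited by the stiffness of $u$.

## 5 Proofs of the results

### 5.1 Preliminary results

An integration by parts gives, for smooth $f,g$, one of which has compact support,

$$
\langle\mathcal Lf,g\rangle=\langle\nabla_qf,\nabla_pg\rangle-\langle\nabla_pf,\nabla_qg\rangle-\gamma\langle\nabla_pf,\nabla_pg\rangle . \tag{9}
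$$

The formal adjoint $\mathcal L^*$ in $L^2(\mu)$ is obtained by changing the sign of the Hamiltonian part of $\mathcal L$.

**Lemma 12.** The closure of $(\mathcal L,C_c^\infty)$ generates a contraction semigroup on $L^2(\mu)$, which preserves constants and $L^2_0(\mu)$. It is the transition semigroup of (1).

*Proof.* The operator is dissipative by (9). By the Lumer–Phillips theorem, it suffices to show that any distributional solution $f\in L^2(\mu)$ of $\mathcal L^*f=f$ vanishes.

Let $f_\varepsilon$ be a mollification of $f$. The second order coefficients are constant and the drift is smooth, so Friedrichs' commutator lemma gives $\mathcal L^*f_\varepsilon\to f$ in $L^2_{\rm loc}$. The function $j(s)=\sqrt{1+s^2}$ is convex, hence $\mathcal L^*j(f_\varepsilon)\geq j'(f_\varepsilon)\mathcal L^*f_\varepsilon$. Passing to the limit, for $0\leq\chi\in C_c^\infty$,

$$
\int\chi\,\frac{f^2}{\sqrt{1+f^2}}\,d\mu\leq\langle j(f),\mathcal L\chi\rangle .
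$$

Take rescaled cut-off functions $\chi_n\to1$. Then $\|\mathcal L\chi_n\|\to0$ because $\nabla U,\nabla V\in L^2(\mu)$, and so $f=0$. The same functions show that $1\in D(\mathcal L)$ with $\mathcal L1=0$. The mean is preserved by (9) with $g=1$.

The process killed outside a bounded set is unchanged if the energies are made quadratic far away, and in that case the invariance of the Gibbs measure is classical. Hence $\mu$ is subinvariant for the process killed at explosion. The semigroup of this process is thus a contraction semigroup on $L^2(\mu)$, and its generator extends $(\mathcal L,C_c^\infty)$ by Itô's formula. The two semigroups therefore coincide. Since constants are preserved, there is no explosion for $\mu$-almost every initial condition. ∎

The operator $\mathcal L_0$ is essentially self-adjoint on $C_c^\infty(\mathcal D)$ [3]. Bochner's formula and a density argument give

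$$
\|\nabla^2\phi\|^2\leq\|\mathcal L_0\phi\|^2+K_V\|\nabla\phi\|^2,\qquad\phi\in D(\mathcal L_0). \tag{10}
$$

This is the only use of the lower bound on $\nabla^2V$. If (10) holds with its right-hand side multiplied by some $a\geq1$, the proofs below give (3) and (6) with $P_U$ and $m_U$ multiplied by $a$.

Since $q$ and $p$ are independent under $\mu$,

$$
\|p\cdot\nabla\phi\|^2\leq m_U\|\nabla\phi\|^2,\qquad \|\nabla^2\phi\,p\|^2=\int\mathrm{Tr}\left(\nabla^2\phi\,\Sigma_U\nabla^2\phi\right)d\nu\leq m_U\|\nabla^2\phi\|^2 . \tag{11}
$$

In the following identities, $U$ appears only through the measure.

**Lemma 13.** For $f\in D(\mathcal L)$ and $\phi\in D(\mathcal L_0)$,

$$
\langle\mathcal Lf,f\rangle=-\gamma\|\nabla_pf\|^2, \tag{12}
$$

$$
\langle\mathcal Lf,\phi\rangle=-\langle\nabla_pf,\nabla\phi\rangle, \tag{13}
$$

$$
\langle\mathcal Lf,p\cdot\nabla\phi\rangle=\langle f,-\mathcal L_0\phi\rangle-\left\langle\nabla_pf,\ \gamma\nabla\phi+\nabla^2\phi\,p\right\rangle . \tag{14}
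$$

*Proof.* For smooth compactly supported $f$ and $\phi$, apply (9) with $g=f$, $g=\phi$ and $g=p\cdot\nabla\phi$. The first identity shows that $\nabla_p$ is continuous for the graph norm of $\mathcal L$. By (10) and (11), all terms are then continuous for the graph norms of $f$ and $\phi$. ∎

### 5.2 Proof of Theorem 4

By density, we may take an initial condition in $D(\mathcal L)\cap L^2_0(\mu)$. Write $f=f_t$ for its evolution, $w=\nabla_pf$, and $b=1+K_VP_V$. Let $\Pi$ denote integration with respect to $\kappa$, and define

$$
\phi=(K_V-\mathcal L_0)^{-1}\Pi f,\qquad X^2=\langle f,-\mathcal L_0\phi\rangle=\|\mathcal L_0\phi\|^2+K_V\|\nabla\phi\|^2 .
$$

The inverse is taken on $L^2_0(\nu)$, where $-\mathcal L_0\geq1/P_V$. The spectral theorem and (10) give

$$
\|\nabla\phi\|^2\leq\langle f,\phi\rangle\leq\frac{P_V}b\|f\|^2,\qquad X^2\geq\frac1b\|\Pi f\|^2,\qquad\|\nabla^2\phi\|\leq X . \tag{15}
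$$

Consider the bounded quadratic form

$$
\mathcal F=\frac{P_U}\gamma\|f\|^2+\frac\gamma2\langle f,\phi\rangle-\langle f,p\cdot\nabla\phi\rangle .
$$

By (11) and (15), its last term is at most $\frac{P_U}{2\gamma}\|f\|^2+\frac\gamma2\langle f,\phi\rangle$ in absolute value. Hence

$$
0\leq\mathcal F\leq\left(\frac{3P_U}{2\gamma}+\frac{\gamma P_V}b\right)\|f\|^2=\frac\tau{2b}\|f\|^2 . \tag{16}
$$

We differentiate in time using Lemma 13. The two terms $\gamma\langle w,\nabla\phi\rangle$ cancel, and

$$
\dot{\mathcal F}=-2P_U\|w\|^2-X^2+\langle w,\nabla^2\phi\,p\rangle-\langle f,p\cdot\nabla\dot\phi\rangle,\qquad\dot\phi=(K_V-\mathcal L_0)^{-1}\Pi\mathcal Lf .
$$

Since $\kappa$ is centered, $w$ may be replaced by $w-\Pi w$ in the third term. Therefore

$$
\langle w,\nabla^2\phi\,p\rangle\leq\frac12X^2+\frac{P_U}2\|w-\Pi w\|^2 .
$$

For the fourth term, (13) gives $\|\nabla\dot\phi\|^2\leq\langle\mathcal Lf,\dot\phi\rangle=-\langle\Pi w,\nabla\dot\phi\rangle$, so that $\|\nabla\dot\phi\|\leq\|\Pi w\|$. With the Poincaré inequality $\|f-\Pi f\|^2\leq P_U\|w\|^2$, we obtain

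$$
|\langle f,p\cdot\nabla\dot\phi\rangle|=|\langle f-\Pi f,p\cdot\nabla\dot\phi\rangle|\leq P_U\|w\|\,\|\Pi w\|\leq\frac{P_U}2\left(\|w\|^2+\|\Pi w\|^2\right).
$$

Adding these estimates,

$$
\dot{\mathcal F}\leq-P_U\|w\|^2-\frac12X^2\leq-\frac1{2b}\|f\|^2 .
$$

Together with (16), this shows that $E(t)=\int_t^\infty\|f_s\|^2ds$ satisfies $E(t)\leq\tau\|f_t\|^2=-\tau E'(t)$. Hence $E(t)\leq\tau\mathrm e^{-t/\tau}\|f_0\|^2$. Since $\|f_t\|$ is nonincreasing, $\tau\|f_t\|^2\leq E(t-\tau)$ for $t\geq\tau$, which gives (3). For $t\leq\tau$, (3) follows from contractivity. ∎

### 5.3 Proofs of Theorem 9 and Proposition 5

Let $\Phi=-\mathcal L^{-1}A$ and $\phi=-\mathcal L_0^{-1}A$. By (12), $\sigma_U^2=2\langle A,\Phi\rangle=2\gamma\|\nabla_p\Phi\|^2$. Identity (13) gives

$$
\|\nabla\phi\|^2=\langle A,\phi\rangle=\langle\nabla_p\Phi,\nabla\phi\rangle .
$$

Hence $\|\nabla\phi\|\leq\|\nabla_p\Phi\|$, which is the lower bound in (5).

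For $f=\Phi$, the left-hand side of (14) is $-\langle A,p\cdot\nabla\phi\rangle=0$. Thus

$$
\gamma\|\nabla_p\Phi\|^2=\langle\Phi,A\rangle=\left\langle\nabla_p\Phi,\ \gamma\nabla\phi+\nabla^2\phi\,p\right\rangle .
$$

The vector fields $\nabla\phi$ and $\nabla^2\phi\,p$ are orthogonal in $L^2(\mu)$. By the Cauchy–Schwarz inequality,

$$
\gamma^2\|\nabla_p\Phi\|^2\leq\gamma^2\|\nabla\phi\|^2+\|\nabla^2\phi\,p\|^2 .
$$

This is the upper bound in (5). Estimate (6) follows from (10) and (11), since $\|\mathcal L_0\phi\|^2=\omega_A\|\nabla\phi\|^2$. This proves Theorem 9.

We turn to Proposition 5. Theorem 4 gives $t_{\rm rel}\leq(1+\log4)\tau\leq3\tau$. By the semigroup property, the norm of $\mathcal L^{-1}$ on $L^2_0(\mu)$ is at most $2t_{\rm rel}$. Taking the supremum over $A$ in the lower bound of (5) shows that this norm is at least $\gamma P_V$.

In the first case of the proposition, $\tau\leq5\gamma P_V\leq10\,t_{\rm rel}$. In the second, functions of $p$ evolve under a symmetric semigroup with spectral gap $\gamma/P_U$. Hence $t_{\rm rel}\geq(\log2)P_U/\gamma$, and $\tau\leq(4+3/\log2)\,t_{\rm rel}\leq10\,t_{\rm rel}$. ∎

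### 5.4 Proof of Theorem 7

We use the following standard facts [3]. Logarithmic Sobolev inequalities tensorize and are stable under bounded perturbations (Holley–Stroock). If $\eta$ satisfies $\mathrm{LSI}(C)$, its Poincaré constant is at most $C$. Moreover, Herbst's bound $\log\int\mathrm e^Gd\eta\leq\int G\,d\eta+C\,\mathrm{Lip}(G)^2/2$ holds. By duality,

$$
\left|\int G\,d\eta'-\int G\,d\eta\right|\leq\mathrm{Lip}(G)\sqrt{2C\,\mathrm H(\eta'|\eta)}, \tag{17}
$$

where $\mathrm H$ denotes relative entropy. Projecting on unit vectors extends (17) to vector-valued $G$.

#### 5.4.1 General structure of the proof

We may assume that $E_0<\infty$. It suffices to treat initial densities which are smooth, bounded together with each of their derivatives, and bounded away from zero. Indeed, truncate, cut off and mollify $\sqrt{f_0}$, add a small constant to its square, and normalize. This gives such densities, converging to $f_0$ in $L^1(\mu)$, whose values of $E_0$ have upper limit at most that of $f_0$. The evolution contracts $L^1(\mu)$ and the entropy is lower semicontinuous, so (4) passes to the limit.

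For such data, $f_t=\mathrm e^{t\mathcal L^*}f_0$ has the same properties, locally uniformly in time. This is because $\mathcal L^*$ generates an equation with additive noise whose drift has bounded derivatives. Since $\mu$ has moments of all orders, the differentiations and integrations by parts below are justified.

Let $\rho_t=f_t\mu$, and let $\|\cdot\|_t$ be the norm of $L^2(\rho_t)$. Set

$$
w=\nabla_p\log f_t,\qquad a=\nabla_q\log f_t .
$$

By (9), $\dot{\mathcal H}=-\gamma\|w\|_t^2$.

Let $\Lambda=(\gamma^2+LC_U)^{-1/2}$, and consider $x=q+\lambda p\in\mathcal D$ for $0<\lambda\leq\Lambda$. The law of $x$ under $\rho_t$ has the following density with respect to its law under $\mu$:

$$
f_t^\lambda(x)=\int f_t(x-\lambda p,p)\,\kappa_{\lambda,x}(dp).
$$

The chain rule for the entropy reads $\mathcal H=F_\lambda+R_\lambda$, where

$$
F_\lambda=\mathbb E_{\rho_t}\left[\log f_t^\lambda(x)\right]\geq0,\qquad R_\lambda=\mathbb E_{\rho_t}\Big[\mathrm H\big(\rho_t(dp\,|\,x)\,\big|\,\kappa_{\lambda,x}\big)\Big]\geq0 .
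$$

We set

$$
\psi_\lambda=(\nabla\log f_t^\lambda)(x),\qquad\delta_\lambda=\sqrt{2R_\lambda/C_U}.
$$

The proof has three ingredients. The time derivative of $F_\lambda$ controls $\psi_\lambda$. In turn, $\psi_\lambda$ controls the variation of $\delta_\lambda$ with $\lambda$. Finally, for very small $\lambda$, $\delta_\lambda$ is controlled by the entropy dissipation.

#### 5.4.2 Estimates at a fixed scale

**Lemma 14.** For $0<\lambda_0\leq\lambda\leq\Lambda$,

$$
\delta_\lambda\leq\|w\|_t+\lambda_0\|a\|_t+\int_{\lambda_0}^\lambda\|\psi_r\|_t\,dr, \tag{18}
$$

$$
\partial_tF_\lambda\leq-\lambda\|\psi_\lambda\|_t^2+\|\psi_\lambda\|_t\left(\|w\|_t+\lambda^2LC_U\,\delta_\lambda\right). \tag{19}
$$

*Proof.* Introduce

$$
v_\lambda=\mathbb E_{\rho_t}[p\,|\,x]-\mathbb E_\mu[p\,|\,x],\qquad e_\lambda=\mathbb E_{\rho_t}[\nabla V(q)\,|\,x]-\mathbb E_\mu[\nabla V(q)\,|\,x].
$$

For fixed $x$, the map $p\mapsto\nabla V(x-\lambda p)$ is $\lambda L$-Lipschitz. Applying (17) to $\kappa_{\lambda,x}$, squaring, and averaging over $x$ gives

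$$
\|v_\lambda\|_t\leq C_U\delta_\lambda,\qquad\|e_\lambda\|_t\leq\lambda LC_U\delta_\lambda . \tag{20}
$$

Next, differentiate the definition of $f_t^\lambda$ in $x$, including the normalized density of $\kappa_{\lambda,x}$. Dividing by $f_t^\lambda$ yields

$$
\psi_\lambda=\mathbb E_{\rho_t}[a\,|\,x]-e_\lambda . \tag{21}
$$

Since $f_t$ is bounded above and below, (17) shows that $v_\lambda$, $e_\lambda$ and $\psi_\lambda$ are bounded functions.

We first prove (19). The function $g=\log f_t^\lambda(q+\lambda p)$ satisfies $\nabla_qg=\psi_\lambda$ and $\nabla_pg=\lambda\psi_\lambda$. By (9),

$$
\partial_tF_\lambda=\langle g,\mathcal L^*f_t\rangle=(1-\gamma\lambda)\,\mathbb E_{\rho_t}[w\cdot\psi_\lambda]-\lambda\,\mathbb E_{\rho_t}[a\cdot\psi_\lambda].
$$

By (21), the last expectation equals $\|\psi_\lambda\|_t^2+\mathbb E_{\rho_t}[e_\lambda\cdot\psi_\lambda]$. Inequality (19) follows from (20) and $0\leq\gamma\lambda\leq1$.

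We now prove (18). Let $h_\lambda$ and $n_\lambda$ be the Lebesgue densities of $x$ under $\rho_t$ and $\mu$. They solve the continuity equations

$$
\partial_\lambda h_\lambda=-\mathrm{div}\left(h_\lambda\,\mathbb E_{\rho_t}[p\,|\,x]\right),\qquad\partial_\lambda n_\lambda=-\mathrm{div}\left(n_\lambda\,\mathbb E_\mu[p\,|\,x]\right).
$$

Since $F_\lambda=\int h_\lambda\log(h_\lambda/n_\lambda)\,dx$, an integration by parts gives $\partial_\lambda F_\lambda=\mathbb E_{\rho_t}[\psi_\lambda\cdot v_\lambda]$. The sum $F_\lambda+R_\lambda$ does not depend on $\lambda$, so (20) implies

$$
|\partial_\lambda(\delta_\lambda^2)|\leq2\delta_\lambda\|\psi_\lambda\|_t .
$$

Differentiating $(\delta_\lambda^2+\varepsilon)^{1/2}$ and letting $\varepsilon\to0$, we get $\delta_\lambda\leq\delta_{\lambda_0}+\int_{\lambda_0}^\lambda\|\psi_r\|_t\,dr$.

It remains to bound $\delta_{\lambda_0}$. The gradient of $p\mapsto\log f_t(x-\lambda_0p,p)$ is $w-\lambda_0a$. The logarithmic Sobolev inequality for $\kappa_{\lambda_0,x}$ therefore gives $\delta_{\lambda_0}\leq\|w-\lambda_0a\|_t$. ∎

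The dynamics need not create regularity in $q$. It does propagate such regularity, with a constant that is independent of $U$.

**Lemma 15.** For all $t\geq0$, $\ C_V\|a\|_t^2\leq2\max(1,t/\tau_*)\,E_0$.

*Proof.* We have $(\partial_t-\mathcal L^*)\nabla_qf_t=\nabla^2V\,\nabla_pf_t$. The function $(s,z)\mapsto|z|^2/s$ is convex on $\{s>0\}$, so

$$
(\partial_t-\mathcal L^*)\frac{|\nabla_qf_t|^2}{f_t}\leq2f_t\;a\cdot\nabla^2V\,w .
$$

Integrating against $\mu$ gives $\frac d{dt}\|a\|_t^2\leq2L\|a\|_t\|w\|_t$. Therefore

$$
\|a\|_t\leq\|a\|_0+L\int_0^t\|w\|_s\,ds\leq\|a\|_0+L\sqrt{t\,\mathcal H(0)/\gamma}.
$$

The claim follows by squaring. ∎

#### 5.4.3 Summation over the scales

Fix a time interval $[s,s+T]$ and an integer $n\geq1$, and let $\lambda_0=\Lambda\mathrm e^{-n}$. Define nonnegative numbers by

$$
\alpha^2=\frac{\mathcal H(s)}\gamma,\qquad J^2=\int_s^{s+T}\|a\|_t^2\,dt,\qquad Y_\lambda^2=\lambda^2\int_s^{s+T}\|\psi_\lambda\|_t^2\,dt,\qquad Z_\lambda^2=\int_s^{s+T}\delta_\lambda^2\,dt .
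$$

The supremum $Z$ of $Z_\lambda$ over $[\lambda_0,\Lambda]$ is finite, because $R_\lambda\leq\mathcal H$.

We have $\int_s^{s+T}\|w\|_t^2\,dt\leq\alpha^2$ and $\lambda F_\lambda(s)\leq\alpha^2$. Multiplying (19) by $\lambda$ and integrating in time therefore gives $Y_\lambda^2\leq\alpha^2+Y_\lambda(\alpha+\lambda^2LC_UZ)$. Hence

$$
Y_\lambda\leq2\alpha+\lambda^2LC_UZ . \tag{22}
$$

Now take the $L^2$ norm in time of (18). Using Minkowski's inequality, (22) and $\Lambda^2LC_U\leq1$,

$$
Z\leq\alpha+\lambda_0J+\int_{\lambda_0}^\Lambda Y_r\,\frac{dr}r\leq(1+2n)\alpha+\lambda_0J+\frac Z2 .
$$

Thus $Z\leq6n\alpha+2\lambda_0J$. By (22), both $Z_\Lambda$ and $Y_\Lambda$ are at most $8n\alpha+2\lambda_0J$.

By tensorization, the law of $q+\Lambda p$ under $\mu$ satisfies $\mathrm{LSI}(C_V+\Lambda^2C_U)$. Consequently,

$$
\mathcal H=F_\Lambda+R_\Lambda\leq\frac12\left(C_V+\Lambda^2C_U\right)\|\psi_\Lambda\|_t^2+\frac{C_U}2\delta_\Lambda^2 .
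$$

Note that $\gamma\tau_*=C_V\Lambda^{-2}+C_U$. Integrating in time, and using that $\mathcal H$ is nonincreasing, we find

$$
T\,\mathcal H(s+T)\leq\gamma\tau_*\left(8n\alpha+2\lambda_0J\right)^2 .
$$

Since $\gamma\tau_*\Lambda^2\leq C_V+1/L\leq2C_V$, this implies

$$
\mathcal H(s+T)\leq\frac{128\,n^2\tau_*}T\,\mathcal H(s)+16\,\mathrm e^{-2n}\,C_V\sup_{t\leq s+T}\|a\|_t^2 . \tag{23}
$$

Choose $T=10^3n^2\tau_*$, so that the first coefficient is $0.128<\mathrm e^{-2}$. Apply (23) on $n$ consecutive intervals, and use Lemma 15. We have $\mathcal H(0)\leq E_0$, because $L^2C_V\tau_*/\gamma\geq(LC_V)^2\geq1$. We obtain

$$
\mathcal H(10^3n^3\tau_*)\leq\left(1+4\cdot10^4\,n^3\right)\mathrm e^{-2n}E_0\leq C'\mathrm e^{-n}E_0,
$$

with a universal constant $C'\geq1$. This bound also holds for $n=0$. Estimate (4) follows by monotonicity, upon taking $n=\lfloor(t/\tau_*)^{1/3}/10\rfloor$. ∎

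### 5.5 Proof of Proposition 8

We use Rothaus' lemma [3]: if $\bar g$ is the mean of $g$, then

$$
\mathrm{Ent}(g^2)\leq\mathrm{Ent}\left((g-\bar g)^2\right)+2\,\mathrm{Var}(g). \tag{24}
$$

The stability of logarithmic Sobolev inequalities under Lipschitz perturbations is classical, and goes back to Aida and Shigekawa. We need the following quantitative form.

**Lemma 16.** If $\eta$ satisfies $\mathrm{LSI}(c)$ and $|\nabla G|\leq c^{-1/2}$, then the probability measure $\widetilde\eta\propto\mathrm e^{-G}\eta$ satisfies $\mathrm{LSI}(14c)$.

*Proof.* Normalize $G$ so that $\int\mathrm e^{-G}d\eta=1$. Adding Herbst's bounds for $G$ and $-G$ gives $\log\int\mathrm e^Gd\eta\leq1$. For a test function $g$, set $h=g\,\mathrm e^{-G/2}$ and $\mathcal E=\int|\nabla g|^2d\widetilde\eta$. Then

$$
c\int|\nabla h|^2d\eta\leq2c\,\mathcal E+\frac12\int g^2d\widetilde\eta .
$$

Add a constant to $g$ so that $\int h\,d\eta=0$. The Poincaré inequality for $\eta$ then gives $\mathrm{Var}_{\widetilde\eta}(g)\leq\int g^2d\widetilde\eta\leq4c\,\mathcal E$.

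Next, consider any $g$ with $\int g^2d\widetilde\eta=1$. By the entropy inequality,

$$
\mathrm{Ent}_{\widetilde\eta}(g^2)=\mathrm{Ent}_\eta(h^2)+\int Gh^2d\eta\leq2\,\mathrm{Ent}_\eta(h^2)+1\leq8c\,\mathcal E+3 .
$$

By homogeneity and (24), every $g$ satisfies $\mathrm{Ent}_{\widetilde\eta}(g^2)\leq8c\,\mathcal E+5\,\mathrm{Var}_{\widetilde\eta}(g)\leq28c\,\mathcal E$. ∎

We now apply the criterion of Otto and Reznikoff [15, Theorem 1]. Consider a Gibbs measure on a product of Euclidean spaces whose one-site conditional laws satisfy $\mathrm{LSI}(1/\rho)$. Suppose that the mixed second derivatives of its energy are bounded in operator norm by $\varepsilon_{ij}=\varepsilon_{ji}$, with $\sum_{j\neq i}\varepsilon_{ij}\leq\varepsilon<\rho$ for all $i$. The criterion implies that the measure satisfies $\mathrm{LSI}(1/(\rho-\varepsilon))$.

Let $\lambda^2\leq1/(28cL)$. The one-site conditional laws of $\kappa_{\lambda,x}$ are perturbations of $\mathrm e^{-u_i}$ by functions with Lipschitz constant at most $\lambda M_1\leq c^{-1/2}$. By Lemma 16, we may take $\rho=1/(14c)$. Since $\lambda^2M_2\leq1/(28c)$, we may take $\varepsilon=1/(28c)$. This gives $\mathrm{LSI}(28c)$. Finally, $|\nabla^2V|_{\rm op}\leq M_2\leq L$. ∎

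### 5.6 Proofs of the results on the AR-Langevin dynamics

#### 5.6.1 Proof of Lemma 3

Conditionally on being larger than $K_{\max}$, the variable $s=|p_1|^2/2$ has a density proportional to $s^{D/2-1}\mathrm e^{-s}$. An integration by parts gives

$$
\int_{K_{\max}}^\infty(s-K_{\max})\,s^{D/2-1}\mathrm e^{-s}\,ds\leq\max(1,D/2)\int_{K_{\max}}^\infty s^{D/2-1}\mathrm e^{-s}\,ds .
$$

Hence $\mathbb E_\kappa[s]\leq K_{\max}+\max(1,D/2)$. By isotropy, $m_U=2\,\mathbb E_\kappa[s]/D\leq2(1+K_{\max})$.

For the second claim, set $k=1+K_{\max}$ and $n=\lceil K_{\max}\rceil$. The sets $B_j=\{u<j+1\}$, $0\leq j\leq n$, are balls of $\mathbb R^D$. They contain the unit ball $B$ and have radius at most $\sqrt{2(n+1)}$. Define

$$
h(p)=\mathrm e^{-|p|^2/2}+\sum_{j=0}^n\mathrm e^{-j}\,\mathbf 1_{B_j}(p).
$$

Then $\mathrm e^{-u}\leq h\leq6\,\mathrm e^{-u}$. Indeed, $h=\mathrm e^{-u}$ outside $B_n$, while in $B_n$ the sum is geometric and starts at $j=\lfloor u\rfloor$. By the Holley–Stroock lemma, it suffices to study the probability measure $\eta\propto h$.

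This measure is a mixture $\sum_j\pi_j\eta_j$ of a standard Gaussian measure and of uniform measures on the balls $B_j$. Each component satisfies $\mathrm{LSI}(C_Dk)$, by scaling from the unit ball. Each component dominates $c_Dk^{-D/2}$ times the uniform probability measure on $B$. The weights satisfy $\log(1/\pi_j)\leq C_Dk$.

If $g$ has zero average on $B$, the domination gives $|\int g\,d\eta_j|^2\leq C_Dk^{D/2}\,\mathrm{Var}_{\eta_j}(g)$. Hence

$$
\int g^2d\eta_j\leq C_Dk^{1+D/2}\int|\nabla g|^2d\eta_j .
$$

Summing over $j$ shows that the Poincaré constant of $\eta$ is at most $C_Dk^{1+D/2}$. Moreover, for any $g$, decomposing the entropy along the mixture gives

$$
\mathrm{Ent}_\eta(g^2)\leq\sum_j\pi_j\,\mathrm{Ent}_{\eta_j}(g^2)+\max_j\log\frac1{\pi_j}\int g^2d\eta\leq C_Dk\int\left(|\nabla g|^2+g^2\right)d\eta .
$$

Together with (24) and the Poincaré inequality, this yields $\mathrm{LSI}(C_Dk^{2+D/2})$. ∎

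#### 5.6.2 Proof of Corollary 10

To obtain (7), apply (6) to $U$ and to $U_{\rm std}$, and use Lemma 3.

For the second claim, recall that $u\geq0$, with equality in the restrained ball. In the variable $s=|p_1|^2/2$, this gives

$$
\theta\leq\frac{\displaystyle\int_{K_{\min}}^{k}s^{D/2-1}\,ds+\int_k^\infty s^{D/2-1}\mathrm e^{-s}\,ds}{\displaystyle\int_0^{K_{\min}}s^{D/2-1}\,ds}.
$$

Since $K_{\min}=k-\mathrm e^{-k}\geq k/2$, the right-hand side is at most $C_D\mathrm e^{-k}$. Estimate (8) follows from (2) and (7). ∎

#### 5.6.3 Proof of Proposition 11

(a) We may assume that $K_{\min}>0$. Let $g=A(q_1)\chi(p_1)$, where $\chi$ is smooth and supported in the restrained ball. The Hamiltonian part of $\mathcal L$ vanishes on $g$. Hence $\langle\mathcal Lf,g\rangle=-\gamma\langle\nabla_pf,\nabla_pg\rangle$ for all $f\in D(\mathcal L)$. Taking $f=-\mathcal L^{-1}A$ and using the Cauchy–Schwarz inequality,

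$$
\sigma_U^2\geq\frac2\gamma\,\|A\|^2\,\frac{\left(\int\chi\,d\kappa\right)^2}{\int|\nabla\chi|^2d\kappa}.
$$

By approximation, we may take $\chi=(2K_{\min}-|p_1|^2)_+$. The law of $p_1$ is uniform on the restrained ball, which has mass $1-\theta$. The last ratio therefore equals $2(1-\theta)K_{\min}/(D(D+2))$.

(b) Consider the stationary process at time $t=t_{\rm rel}$. Then

$$
\frac12\|A\|^2\leq\langle A,A-\mathrm e^{t\mathcal L}A\rangle=\frac12\,\mathbb E\left|A(q_t)-A(q_0)\right|^2\leq t\,\|A\|_{L^\infty}\|\nabla A\|_{L^\infty}\int|\nabla u(p_1)|\,d\kappa .
$$

Both $\nabla u$ and $\Delta u$ vanish in the restrained ball. The Cauchy–Schwarz inequality and an integration by parts give

$$
\left(\int|\nabla u|\,d\kappa\right)^2\leq\theta\int|\nabla u|^2d\kappa=\theta\int\Delta u\,d\kappa\leq D\,\theta^2\sup|\nabla^2u|_{\rm op}.
$$

Combining the last two displays proves the claim. ∎

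## References

1. D. Albritton, S. Armstrong, J.-C. Mourrat, M. Novack, Variational methods for the kinetic Fokker–Planck equation. *Anal. PDE* 17 (2024).
2. S. Artemova, S. Redon, Adaptively restrained particle simulations. *Phys. Rev. Lett.* 109 (2012).
3. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014).
4. E. Bernard, M. Fathi, A. Levitt, G. Stoltz, Hypocoercivity with Schur complements. *Ann. H. Lebesgue* 5 (2022).
5. R. N. Bhattacharya, On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60 (1982).
6. G. Brigati, G. Stoltz, How to construct explicit decay rates for kinetic Fokker–Planck equations? arXiv:2302.14506.
7. Y. Cao, J. Lu, L. Wang, On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247 (2023).
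8. J. Dolbeault, C. Mouhot, C. Schmeiser, Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367 (2015).
9. A. Eberle, A. Guillin, R. Zimmer, Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47 (2019).
10. Z. Fan, B. Li, J. Lu, Sharp hypocoercive convergence estimates for underdamped Langevin dynamics via the modified $L^2$ method. arXiv:2604.10068.
11. M. Hairer, G. A. Pavliotis, From ballistic to diffusive behavior in periodic potentials. *J. Stat. Phys.* 131 (2008).
12. T. Komorowski, C. Landim, S. Olla, *Fluctuations in Markov Processes*. Springer (2012).
13. B. Li, J. Lu, Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics. arXiv:2605.25083.
14. J. Lu, A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
15. F. Otto, M. G. Reznikoff, A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.* 243 (2007).
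16. S. Redon, G. Stoltz, Z. Trstanova, Error analysis of modified Langevin dynamics. *J. Stat. Phys.* 164 (2016); arXiv:1601.07411.
17. G. Stoltz, Z. Trstanova, Langevin dynamics with general kinetic energies. *Multiscale Model. Simul.* 16 (2018); arXiv:1609.02891.
18. Z. Trstanova, S. Redon, Estimating the speed-up of adaptively restrained Langevin dynamics. *J. Comput. Phys.* 336 (2017).
19. C. Villani, Hypocoercivity. *Mem. Amer. Math. Soc.* 202 (2009).
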